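# On Bilevel Optimization with a Branch-and-Bound Follower: Optimality Tolerances and PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

A common way to solve an integer program inexactly is to run branch-and-bound with an optimality tolerance. We determine the complexity of the bilevel knapsack problem (BKP) when the follower does so. We consider the plain LP-based method, without cuts or primal heuristics, in exact arithmetic on binary-encoded data. With zero tolerance, the leader's problem is $\Sigma_2^p$-complete. If the follower searches depth-first and prunes with any fixed relative tolerance in $(0,1)$, or any fixed positive absolute tolerance, it is PSPACE-complete. In fact, such a follower can be made to evaluate any polynomial-space predicate of the leader's binary decisions, although his problem has a single constraint. This result is part of a dichotomy covering depth-first and best-bound search and three ways of applying the tolerance: every combination is either PSPACE-complete or $\Sigma_2^p$-complete. In the former cases, unless the polynomial hierarchy collapses, BKP has no polynomial-time reformulation as a binary linear program with any fixed number of levels and exact players.

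*Key words:* Bilevel Optimization, Inexact Follower, Branch-and-Bound, Knapsack Problem, Computational Complexity

## 1. Introduction

**Motivation.** A leader in a bilevel problem must anticipate the solution that the follower will implement. (We write "she" for the leader and "he" for the follower.) Zare, Prokopyev and Sauré (2020) observed that this solution is often the output of an inexact algorithm, and they made the algorithm part of the model. For a bilevel knapsack problem they proved NP-hardness under mild conditions on the algorithm, and they described a greedy follower by a single-level mixed integer program (MIP). They asked for such reformulations for algorithms other than greedy heuristics.

Behind this request is a basic question: does inexactness make the follower easier to anticipate? The available results suggest that it does, or at least does no harm. With an exact follower, bilevel knapsack problems are $\Sigma_2^p$-complete (Caprara et al. 2014). With a polynomial-time follower and binary leader decisions, the problem is in NP; see Pferschy et al. (2018) for another greedy model. Shi et al. (2023) use locally optimal followers to obtain bounds for the exact problem. Besançon et al. (2021) show, under general conditions, that protecting the leader against all near-optimal responses does not move her problem up the polynomial hierarchy.

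We show that the answer is negative for one of the most familiar inexact algorithms, namely branch-and-bound with an optimality tolerance.

**Objectives and assumptions.** We keep the knapsack model of Zare et al. (2020), and we let the leader know the follower's algorithm. The follower solves LP relaxations and branches on the fractional variable. There is at most one such variable, so he has no branching rule to choose. He searches depth-first or by best bound, with a relative tolerance $\varepsilon$ and an absolute tolerance $\delta$. He may use the tolerance to *stop* the whole search, to *prune* individual nodes, or as a *cutoff* that also rejects small improvements.

The results concern worst cases. The hard instances have coefficients with polynomially many bits, and the follower's run on them is exponentially long. We make no claim about particular commercial solvers.

**Main contributions.** Our first contribution is the classification in Table 1 (Theorem 1). For example, the depth-first algorithm of Greenberg and Hegerich (1970) gives a $\Sigma_2^p$-complete problem when run exactly. It gives a PSPACE-complete problem when it prunes with a gap of $0.01\%$.

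**Table 1.** The class for which the leader's problem is complete, for fixed $\varepsilon$ and $\delta$.

| Rule and node order | $\varepsilon=\delta=0$ | $\varepsilon=0<\delta$ | $0<\varepsilon<1,\ \delta\ge0$ |
|---|---|---|---|
| Stopping, depth-first or best-bound | $\Sigma_2^p$ | $\Sigma_2^p$ | $\Sigma_2^p$ |
| Pruning, best-bound | $\Sigma_2^p$ | $\Sigma_2^p$ | $\Sigma_2^p$ |
| Pruning, depth-first | $\Sigma_2^p$ | **PSPACE** | **PSPACE** |
| Cutoff, depth-first or best-bound | $\Sigma_2^p$ | **PSPACE** | $\Sigma_2^p$ |

Second, in the PSPACE cases the follower can be made to compute any polynomial-space predicate of the leader's binary decisions (Theorem 2). This answers the reformulation question for these followers. Polynomial-size single-level descriptions exist if and only if $\mathrm{PSPACE}\subseteq\mathrm{NP/poly}$. Moreover, unless the polynomial hierarchy collapses, even an oracle for exact bilevel programs does not let the leader solve her problem in polynomial time.

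Third, we draw a consequence for the leader's loss. There are defender-attacker instances on which it is PSPACE-hard to improve at all on an even split of the defense budget, although the attacker's algorithm is known and an optimal defense removes all damage.

The closest earlier work on tolerances is by Ibaraki (1976), who showed that increasing the tolerance need not reduce the search effort. Le Bodic and Nemhauser (2017) prove #P-hardness of a tree-size problem in an abstract model of branching. Encz et al. (2025) show that best-bound search with a rounding heuristic and a fixed relative gap takes polynomial time on knapsack problems. Predicting an algorithm's behavior is known to be PSPACE-complete for local search (Papadimitriou et al. 1990) and for the simplex method (Adler et al. 2014, Fearnley and Savani 2015). To our knowledge, no such result has been published for branch-and-bound with a tolerance.

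Local search and the simplex method compute each iterate from the previous one. Our follower instead traverses a fixed tree in a fixed order, and the past affects him only through the incumbent value. We use this one increasing number as the memory of a computation. The idea of expressing polynomial space as a long sequence of easy steps that pass on a short message comes from Cai and Furst (1991). Our steps are order-preserving maps, whose ability to count is related to results of Allender et al. (2009) on layered grid graphs.

**Organization of the paper.** Section 2 defines the followers, Section 3 states the main results, and Section 4 constructs the instances. Section 5 concludes. All proofs are in the appendix.

## 2. Modeling Framework for a Branch-and-Bound Follower

The leader's feasible set $\mathcal Y$ is a nonempty bounded set given by linear inequalities in binary and continuous variables. After observing $\mathbf y\in\mathcal Y$, the follower applies an algorithm $h$ to

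$$\max\{c(\mathbf y)^\top\mathbf x:\ w^\top\mathbf x\le d,\ \mathbf x\in\{0,1\}^{n_2}\}\tag{1}$$

and implements its output $\mathbf x^h(\mathbf y)$. The leader solves

$$[\mathbf{BKP}]\qquad f_h^*=\inf_{\mathbf y\in\mathcal Y}f(\mathbf y,\mathbf x^h(\mathbf y)),\qquad f(\mathbf y,\mathbf x)=g(\mathbf y)^\top\mathbf x+g_0(\mathbf y).$$

Here $c$, $g$ and $g_0$ are affine, $w$ and $d$ are positive, and all data are rational and encoded in binary.

**Definition 1.** $\mathrm{LEADER}(h)$ is the following problem: given an instance of **BKP** and a rational $K$, decide whether $f(\mathbf y,\mathbf x^h(\mathbf y))\le K$ for some $\mathbf y\in\mathcal Y$.

### 2.1. The Search Tree

The follower deletes the items of nonpositive profit. He sorts the others by nonincreasing ratio $c_j(\mathbf y)/w_j$, breaking ties by index. A *node* fixes some items to 0 or 1, and it is infeasible if the items fixed to 1 exceed the capacity. Otherwise its LP relaxation is solved by packing the free items in order until one does not fit, and then filling the remaining capacity with a fraction of that item.

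If this solution is integral, we call the node a *leaf*. If not, the fractional item is *critical*, and the node has an *up* child and a *down* child, which fix that item to 1 and to 0. This defines the *full tree*, which does not depend on the tolerance.

Let $a(\nu)$ be the LP value of a feasible node $\nu$. The *inherited bound* $\beta(\nu)$ is the LP value of its parent, with $\beta=+\infty$ at the root. Inherited bounds do not increase along a path from the root, and $a(\nu)\le\beta(\nu)$.

We consider the following total orders $\prec$ on the full tree. The two *depth-first* orders are the preorders in which the up child, or the down child, always comes first. The *best-bound* order sorts nodes by nonincreasing $\beta$ and breaks ties by a depth-first order. In each order, parents precede their children.

### 2.2. Approaches to the Optimality Tolerance

Fix rationals $\varepsilon\in[0,1)$ and $\delta\ge0$. Put $\tau(v)=(1+\varepsilon)v+\delta$ and $\tau(-\infty)=-\infty$.

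**Algorithm 1** Branch-and-bound with a tolerance

- **Step 0.** Open the root and set $v=-\infty$.
- **Step 1.** Return the incumbent if no node is open. Under the *stopping rule*, also return it if all open nodes have $\beta\le\tau(v)$. Otherwise remove the $\prec$-first open node $\nu$.
- **Step 2.** Discard $\nu$ and go to Step 1 if it is infeasible, or if $\beta(\nu)\le v$ (*stopping rule*), or if $\beta(\nu)\le\tau(v)$ (*pruning* and *cutoff rules*).
- **Step 3.** If $\nu$ is not a leaf, open its children. If it is a leaf, *accept* it when $a(\nu)>v$ (*stopping* and *pruning rules*) or when $a(\nu)>\tau(v)$ (*cutoff rule*). An accepted leaf becomes the incumbent, and $v$ is set to $a(\nu)$. Go to Step 1.

The pruning rule is the allowance test studied by Ibaraki (1976). The cutoff rule results when that test is also applied to a node's own LP value before integrality is checked. Under each rule, the final $\tau(v)$ is at least the optimal value of (1). We do not require the output to be a maximal packing, as Assumption A5 of Zare et al. (2020) does.

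**Definition 2.** A *branch-and-bound follower* is Algorithm 1 with fixed $\varepsilon$, $\delta$, node order and rule.

The first lemma removes the list of open nodes from the analysis. The second handles continuous leader variables.

**Lemma 1.** *Under the pruning and cutoff rules, the output is obtained by scanning all leaves $\ell$ of the full tree in the order $\prec$. The pruning rule accepts $\ell$ if and only if $\beta(\ell)>\tau(v)$ and $a(\ell)>v$. The cutoff rule accepts $\ell$ if and only if $a(\ell)>\tau(v)$.*

**Lemma 2.** *For a branch-and-bound follower $h$, every yes-instance of $\mathrm{LEADER}(h)$ has a witness $\mathbf y$ of polynomial encoding length.*

## 3. Complexity of the Leader's Problem

**Theorem 1.** *Let $h$ be a branch-and-bound follower. Then $\mathrm{LEADER}(h)$ is PSPACE-complete if*

*(i) $h$ uses a depth-first order and the pruning rule, and $(\varepsilon,\delta)\ne(0,0)$; or*

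*(ii) $h$ uses the cutoff rule, and $\varepsilon=0<\delta$.*

*In all other cases it is $\Sigma_2^p$-complete. The hardness statements hold for binary leader variables and the zero-sum objective $f(\mathbf y,\mathbf x)=c(\mathbf y)^\top\mathbf x$.*

We call the followers in (i) and (ii) *universal*, for the following reason.

**Theorem 2.** *Let $h$ be universal, and let $\Phi(u)$ be a quantified Boolean formula with free variables $u\in\{0,1\}^k$. In polynomial time one can construct a problem (1), two of its items $\mathsf{Yes}$ and $\mathsf{No}$, and a number $K$, such that for every $u$ and $\mathbf y=(u,\mathbf 1-u)$:*

- *if $\Phi(u)$ is true, then $\mathbf x^h(\mathbf y)$ contains $\mathsf{Yes}$ but not $\mathsf{No}$, and its profit exceeds $K$;*
- *if $\Phi(u)$ is false, then $\mathbf x^h(\mathbf y)$ contains $\mathsf{No}$ but not $\mathsf{Yes}$, and its profit is at most $K$.*

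*Each leader variable acts only by lowering the profit of one item.*

For an instance with binary leader variables, a *single-level description* of $h$ is a mixed integer linear system, possibly with auxiliary variables, whose projection is $\{(\mathbf y,\mathbf x^h(\mathbf y)):\mathbf y\in\mathcal Y\}$.

**Corollary 1.** *Let $h$ be universal.*

*(a) Unless the polynomial hierarchy equals PSPACE, and hence collapses, $\mathrm{LEADER}(h)$ cannot be solved in polynomial time with an oracle for binary linear programs with a fixed number of levels and exact players.*

*(b) Single-level descriptions of polynomial encoding length exist for all instances with binary leader variables if and only if $\mathrm{PSPACE}\subseteq\mathrm{NP/poly}$.*

Part (b) does not assume that the descriptions can be found efficiently. The inclusion in (b) would also collapse the hierarchy (Yap 1983).

Zare et al. (2020) measure a decision by the leader's loss $\Delta_h(\mathbf y)=f(\mathbf y,\mathbf x^h(\mathbf y))-f_h^*$. In their defender-attacker problem (**DAP**), the leader divides a budget among facilities, and an attack on facility $j$ costs her $g_{j0}-g_jy_j$.

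**Corollary 2.** *Let $h$ be universal. There is a family of DAP instances in which only two facilities matter to the defender, $f_h^*=0$, and splitting the budget evenly between these two has loss $1/2$. On this family, finding a decision with loss below $1/2$ is PSPACE-hard.*

It is instructive to compare this with hedging against *every* algorithm that has the guarantee $\tau$. That robust problem asks for $\mathbf y$ and a feasible $\hat{\mathbf x}$ such that every feasible $\mathbf x$ satisfies $f(\mathbf y,\mathbf x)\le K$ or $\tau(c(\mathbf y)^\top\mathbf x)<c(\mathbf y)^\top\hat{\mathbf x}$. For binary $\mathbf y$ it is therefore in $\Sigma_2^p$, in line with Besançon et al. (2021). Unless the hierarchy collapses, it is harder to exploit one known universal follower than to hedge against all followers of the same accuracy.

## 4. Bilevel Knapsack Instances

The construction has two stages. We first express the truth of $\Phi(u)$ through a greedy chain in a set of integers. We then make the successive incumbents follow this chain.

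### 4.1. Evaluating a formula by rounding

Let $X$ be a finite set of nonnegative integers with $0\in X$. Its *$\theta$-chain* starts at $p_0=0$ and continues with $p_t=\min\{p\in X:p>p_{t-1}+\theta\}$ for as long as possible.

**Lemma 3.** *From $\Phi$ one can compute in polynomial time integers $N$, $p^*$ and $1\le\theta<2^N$, and a circuit that decides, on input $(u,p)$, membership of $p$ in a set $X_u\subseteq\{0,\dots,2^N-1\}$ containing $0$. The $\theta$-chain of $X_u$ ends at $p^*$ if $\Phi(u)$ is true, and below $p^*$ otherwise.*

Apart from a fixed shift, each step of the chain rounds a counter up to an arithmetic progression. Two roundings add a truth value to the counter. Two more turn a sum of two truth values into their disjunction or conjunction, at twice the scale.

**Example 1.** Take $\forall\xi_2\,\exists\xi_1\,(\xi_1\ne\xi_2)$ and start the counter at 0. A false assignment leaves it unchanged. A true assignment rounds it up to an odd number and then to an even number. After the two assignments with $\xi_2=0$ the counter is 2, and $\exists$ rounds it to a multiple of 4, namely 4. The next two assignments bring it to 6, and $\exists$ brings it to 8. Finally, $\forall$ rounds to $4+8\mathbb Z$ and then to $8\mathbb Z$, giving 12 and 16. Had either existential subformula been false, the result would have been 8. ■

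### 4.2. Items common to both instances

Let a NAND circuit define sets $X_u\subseteq\{0,\dots,2^N-1\}$, which for now may be empty. Introduce $m$ Boolean variables, in the following order:

- the $N$ binary digits of $p$, most significant first;
- $N$ copies of these digits;
- the $k$ inputs for $u$, the gate outputs, one slack variable per gate, and any padding variables.

Variable $i$ has two *bit items*, $(i,0)$ and $(i,1)$. Let $J$ be the set of bit items. For $S\subseteq J$ with indicator vector $s$, consider the equations

$$s_{i,0}+s_{i,1}=1\quad(i\le m),\qquad s_{i,1}+s_{N+i,0}=1\quad(i\le N),$$

$$s_{i,1}+s_{i',1}+2s_{o,1}+s_{l,0}=3\quad\text{for each gate with inputs }i,i',\text{ output }o\text{ and slack }l,\tag{2}$$

together with $s_{i,1}=1$ for the membership output and for the padding variables. Call $S$ *valid* if all of these hold. Equation (2) determines the output and the slack from the inputs. Thus valid sets have $m$ items and correspond bijectively to pairs $(u',p)$ with $p\in X_{u'}$.

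We aggregate the equations as in the standard reduction to subset sum. Each left side lies between 0 and 5. Multiplying the equations by distinct powers of 6 and adding therefore gives positive integers $\gamma_j$ and $\gamma^*\le\gamma(J)$ such that

$$S\text{ is valid}\iff\gamma(S)=\gamma^*.$$

Here $\gamma(S)=\sum_{j\in S}\gamma_j$, and we use the same notation for other vectors.

Three more vectors on $J$ are needed. Their unspecified entries are zero.

- If variable $i$ is the input for $u_l$, put $y_{(i,0)}=u_l$ and $y_{(i,1)}=1-u_l$. These are the leader's variables.
- For $i\le N$, put $\pi_{(N+i,1)}=2^{N-i}$.
- For $i\le N$, put $\mu_{(i,b)}=1$ and $\mu_{(N+i,b)}=-1$. Here $b=0$ if the follower's depth-first order takes up children first, and $b=1$ otherwise.

A valid set has $\pi(S)=p$ and $\mu(S)=0$. Call it *good* if also $y(S)=0$, that is, if $u'=u$. Then $\pi$ maps the good sets bijectively onto $X_u$.

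Define

$$\Omega=2^{N+2},\quad\Lambda=2^{N+5},\quad\Lambda_0=\tfrac12m(m+1)\Lambda,\quad R=6\Lambda_0,\quad M=10R,\quad G=100RM\gamma(J).$$

For a parameter $\kappa\in[-\frac12,4]$, let $\omega_j=M\gamma_j+\kappa\pi_j$. A bit item $j$ of variable $i$ has weight $w_j=G+\omega_j$ and profit $w_j+r_j$, where its *surplus* is

$$r_j=(m+1-i)\Lambda+(1-\kappa)\pi_j+\mu_j-\Omega y_j.$$

There are also $m$ *ballast items*, each of weight $G$ and profit $G+(m+1)\Lambda$. The total profit of all these items does not depend on $u$, since $y(J)=k$. We have

$$\omega_j>0,\qquad\omega(J)\le\frac G{50R},\qquad M\gamma^*\le\frac G{100R},\tag{3}$$

and every valid $S$ satisfies

$$\omega(S)=M\gamma^*+\kappa\pi(S),\qquad r(S)=\Lambda_0+(1-\kappa)\pi(S)-\Omega y(S).\tag{4}$$

Both instances consist of these items, some items of ratio at most 1, and possibly an *anchor* $\mathsf A$ of weight $W\ge2G$ and profit $2W$. The capacity is

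$$C=W+mG+G/2,$$

where $W=0$ if there is no anchor.

Consider a node that fixes only ballast and bit items, and let $S$ be its set of bit items fixed to 1. The node is *balanced* if exactly $|S|$ ballast items are fixed to 0, and *unbalanced* if exactly $|S|-1$ are. A balanced node without free bit items is *complete*. An unbalanced node without free ballast items is an *overflow node*.

**Lemma 4.** *(a) The surpluses of the ballast and bit items are positive and sum to at most $R$. The ratio order begins with the anchor, if present, then the ballast, and then the bit items in the order of their variables. For $i\le N$, item $(i,b)$ precedes item $(i,1-b)$.*

*(b) Every maximal path from the root runs through balanced and unbalanced nodes, none of which is a leaf, until it reaches a complete node or an overflow node.*

*(c) Each valid set belongs to exactly one complete node. In the depth-first order, the complete nodes of the good sets appear in increasing order of $\pi$.*

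The next lemma provides a first incumbent of a prescribed value, so that no warm start has to be assumed.

**Lemma 5.** *Consider a knapsack instance with positive profits of total $v_0$, capacity $C$, and total weight above $C$. Let $0<E\le v_0-1$. Add an item $\mathsf I_1$ of weight $D$ and profit $v_0$ and an item $\mathsf I_2$ of weight $D-C$ and profit $E$, and change the capacity to $D$.*

*For a sufficiently large $D$ of polynomial length, the leaves of the new tree are the original leaves and two leaves of value $v_0$. The original tree appears as a subtree, with all LP values raised by $E$. In either depth-first order, one new leaf precedes this subtree and the other follows it.*

### 4.3. BKP with a pruning follower

Let $h$ be as in Theorem 1(i), and take $X_u$ and $\theta$ from Lemma 3. Multiplying all profits and $\delta$ by the same positive number does not change the run. So if $\varepsilon=0$, we build the instance for $\delta=4G$ and rescale it afterwards. If $\varepsilon>0$, we pad so that $m\ge2/\varepsilon$.

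Set $\kappa=-\varepsilon/2$. Add a *closer* $\mathsf Z$ of weight and profit $G/2+1$, and a *filler* $\mathsf F$ of weight $G$ and profit 1. Let $c_0\ge3mG$ be the total profit of the items so far. Add an anchor of weight

$$W=\frac{\varepsilon(c_0+1)+\delta+2M\gamma^*+3-\theta}{2(1-\varepsilon)}\ \ge\ 2G.\tag{5}$$

Finally, apply Lemma 5 with

$$v_0=2W+c_0,\qquad E=v_0+\theta-1-mG-G/2-M\gamma^*-\Lambda_0.$$

By (3) and $v_0>3mG$, we have $0<E\le v_0-1$. Put $a_0=v_0+\theta+1$.

The anchor creates the gap between a leaf's value and its inherited bound. Increasing $\gamma(S)$ raises the value and lowers the bound. The follower's two acceptance tests therefore enforce the equation $\gamma(S)=\gamma^*$ from opposite sides.

**Proposition 1.** *In this instance, each good set $S$ yields a leaf $\ell_S$ whose packed bit items are $S$, with*

$$a(\ell_S)=a_0+\pi(S),\qquad\beta(\ell_S)=\tau\big(a(\ell_S)-\theta\big).$$

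*These leaves appear in increasing order of $\pi$. Every other leaf $\ell$ satisfies $a(\ell)\le v_0$ or $\beta(\ell)\le\tau(v_0)$.*

### 4.4. BKP with a cutoff follower

Here the sets $X_u$ are arbitrary. Set $\kappa=4$ and use no anchor, so that $d=C=mG+G/2$. The closer $\mathsf Z$ has weight and profit $G/2-M\gamma^*-M/2$. The filler $\mathsf F$ has weight $G$ and profit $G/2$. For this instance put $a_0=d-M/2+\Lambda_0$. A *good solution* is a set $S\cup\{\mathsf Z\}$ with $S$ good.

**Proposition 2.** *In this instance, each good solution is the solution of a leaf $\ell_S$ with*

$$a(\ell_S)=a_0+\pi(S),\qquad\beta(\ell_S)=a_0+M/4-\pi(S).$$

*Every other feasible solution has value at most $a_0-2^{N+1}$. The leaves $\ell_S$ appear in increasing order of $\pi$, in both the depth-first and the best-bound order. In the best-bound order they precede all other leaves.*

This instance withstands substantial changes to the algorithm.

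**Proposition 3.** *For depth-first search with the cutoff rule and $\varepsilon=0<\delta$, Theorem 2 remains true under either of the following changes.*

*(a) At every node that he branches on, the follower also completes the fixed items greedily in ratio order, skipping items that do not fit, and submits the result to the acceptance test.*

*(b) The follower branches on the items in ratio order with the up child first, as Horowitz and Sahni (1974) do. He submits a solution when all items are fixed, and he discards nodes using any valid upper bound.*

## 5. Conclusion

An optimality tolerance can raise the leader's problem from the second level of the polynomial hierarchy to PSPACE, even with one knapsack constraint. Whether it does so depends on where the tolerance is applied and on the node order. Theorem 1 settles this for all variants of Algorithm 1.

For the framework of Zare et al. (2020), this means that followers with the same approximation guarantee can differ greatly in how hard they are to anticipate. It also gives a computational reason to model a solver by its guarantee, even when its code is known.

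Two directions remain open. One is to classify followers that combine best-bound search with dives, cuts and presolve. The other is to determine whether the hardness survives small random perturbations of the data.

## Appendix. Proofs

We use two standard facts (Stockmeyer 1976). First, evaluating quantified Boolean formulas is PSPACE-complete. In particular, membership of $u\in\{0,1\}^k$ in a PSPACE language is expressed by a formula $\Phi_k(u)$ of polynomial size. Second, deciding $\exists u\,\forall p\,\neg\varphi(u,p)$ for a Boolean formula $\varphi$ is $\Sigma_2^p$-complete.

**Proof of Lemma 1.** Since parents precede children, Algorithm 1 removes nodes in increasing order. To a leaf that it removes, it applies the stated tests. For the cutoff rule, note that $\beta(\ell)\ge a(\ell)$.

If a leaf $\ell$ is never opened, some ancestor $\nu$ was discarded at an earlier incumbent value $v'\le v$. Then $a(\ell)\le\beta(\ell)\le\beta(\nu)\le\tau(v')\le\tau(v)$, so the scan also rejects $\ell$. ■

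**Proof of Lemma 2.** Every LP solution at a node is a vertex of $\{\mathbf x\in[0,1]^{n_2}:w^\top\mathbf x\le d\}$. Hence the run, and the final comparison with $K$, are determined by the signs of

$$c_i(\mathbf y),\quad c_i(\mathbf y)w_j-c_j(\mathbf y)w_i,\quad c(\mathbf y)^\top(\mathbf x-\mathbf x'),\quad c(\mathbf y)^\top\mathbf x-\tau(c(\mathbf y)^\top\mathbf x'),\quad f(\mathbf y,\mathbf x)-K,$$

where $\mathbf x$ and $\mathbf x'$ range over the vertices. Each expression is affine in $\mathbf y$ and has polynomial encoding length.

Fix the binary coordinates of a witness and all of its signs. Replace each strict inequality by one with margin $\lambda\in[0,1]$, and maximize $\lambda$ subject to these conditions and the constraints of $\mathcal Y$. The maximum is positive and is attained at a vertex of a polytope. The encoding length of a vertex is polynomial in the dimension and in the length of a single inequality, whatever the number of inequalities (Schrijver 1986, Theorem 10.2). This vertex gives the required witness. ■

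**Proof of Lemma 3.** Write $\Phi(u)=Q_n\xi_n\cdots Q_1\xi_1\,\varphi(u,\xi)$. Let $\alpha_j$ be the number of universal quantifiers among $Q_1,\dots,Q_j$. A list of arithmetic progressions acts on an integer by rounding it up to each progression in turn.

Let $\psi=Q_j\xi_j\cdots Q_1\xi_1\,\varphi$ be a subformula with all other variables fixed. Let $[\psi]\in\{0,1\}$ be its truth value, and put $q=2^{j+1}$. We define a list for $\psi$ that maps

$$s\ \longmapsto\ s+q(\alpha_j+[\psi])\qquad\text{for every }s\in q\mathbb Z.\tag{6}$$

For $j=0$, use $(1+2\mathbb Z,\ 2\mathbb Z)$ if $\psi$ is true, and $(2\mathbb Z,\ 2\mathbb Z)$ otherwise.

For $j\ge1$, first concatenate the lists for $\xi_j=0$ and $\xi_j=1$. By induction, they map $s\in q\mathbb Z$ to $s+q\alpha_{j-1}+eq/2$, where $e\in\{0,1,2\}$ counts the true subformulas.

- If $Q_j=\exists$, append $(q\mathbb Z,\ q\mathbb Z)$. For $e=0,1,2$, this turns $eq/2$ into $0,q,q$.
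- If $Q_j=\forall$, append $(q/2+q\mathbb Z,\ q\mathbb Z)$. This turns $eq/2$ into $q,q,2q$.

In both cases (6) follows.

A list at level $j$ has length $2^{j+2}-2$, regardless of the truth values. Let $P_1,\dots,P_T$ be the list for $\Phi(u)$. Given $u$ and $t$, we find $P_t$ in polynomial time by descending the recursion and evaluating $\varphi$ at most once.

Put $s_0=0$ and $s_t=\min\{s\in P_t:s\ge s_{t-1}\}$. By (6),

$$s_0\le s_1\le\dots\le s_T=2^{n+1}\big(\alpha_n+[\Phi(u)]\big)<L:=2^{n+1}(n+2).$$

Let $\theta=L-1$, let $N$ be the least integer with $2^N\ge(T+1)L$, and define

$$X_u=\{0\}\cup\{tL+s:\ 1\le t\le T,\ 0\le s<L,\ s\in P_t\}.$$

Membership is decidable in polynomial time, which gives the circuit.

If $p_{t-1}=(t-1)L+s_{t-1}$ and $t\le T$, then $p_t$ is the least element of $X_u$ that is at least $tL+s_{t-1}$. This element is $tL+s_t$. Hence the chain ends at $TL+s_T$, and we take $p^*=TL+2^{n+1}(\alpha_n+1)$. ■

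**Proof of Lemma 4.** (a) For a bit item $j$ of variable $i$,

$$|r_j-(m+1-i)\Lambda|\le3\cdot2^{N-1}+1+\Omega<\Lambda/4.$$

So $0<r_j<(m+1)\Lambda$, and the $3m$ surpluses sum to at most $3m(m+1)\Lambda=R$. The ballast ratio is below 2 and above the ratio of every bit item. The ratio of every bit item exceeds 1.

If two bit items satisfy $r_j\ge r_{j'}+1$, then (3) gives

$$r_jw_{j'}\ge(r_{j'}+1)G>r_{j'}(G+\omega_j)=r_{j'}w_j.$$

Thus $j$ has the larger ratio. This applies when $j$ belongs to an earlier variable than $j'$. It also applies to $j=(i,b)$ and $j'=(i,1-b)$ with $i\le N$.

(b) The root is balanced. At a balanced node, the anchor, the set $S$ and the ballast not fixed to 0 leave capacity $G/2-\omega(S)\in(0,G)$. So the first free bit item, if there is one, is critical. The down child is balanced and the up child is unbalanced.

At an unbalanced node, the same items exceed the capacity by $G/2+\omega(S)\in(0,G)$. So the last free ballast item, if there is one, is critical. The down child is balanced and the up child is unbalanced. This proves (b).

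(c) A valid set $S$ has $m$ items, so a complete node for $S$ fixes all ballast to 0. Its path must go down at every ballast branching and agree with $S$ at every other branching. These choices define exactly one path. It meets no overflow node, because there are $m$ ballast items.

Let $S$ and $S'$ be good with $\pi(S)<\pi(S')$, and let $i$ be the first digit in which they differ. Then $(i,0)\in S$ and $(i,1)\in S'$. The two paths separate at the branching on $(i,b)$. If $b=0$, then $S$ takes the up child, and if $b=1$, it takes the down child. By the choice of $b$, that child comes first. ■

**Proof of Lemma 5.** Choose $D$ larger than the total original weight, larger than $v_0C$, and large enough that $v_0/D$ is below every original ratio. Then $E/(D-C)<v_0/D$, so the ratio order ends with $\mathsf I_1,\mathsf I_2$.

At the root, all original items fit and $\mathsf I_1$ is critical. The up child is a leaf of value $v_0$. At the down child, $\mathsf I_2$ is critical, because the original items weigh more than $C$. Fixing $\mathsf I_2=0$ gives a leaf that packs all original items and has value $v_0$. Fixing $\mathsf I_2=1$ leaves the original problem with the added constant $E$. This subtree lies between the two leaves in both depth-first orders. ■

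In our applications the filler has the smallest original ratio, so $D$ can be chosen independently of $u$.

**Proof of Proposition 1.** The two leaves added by Lemma 5 have value $v_0$. It remains to consider the original subtree, whose values include the constant $E$. Define

$$\beta_0=E+C+W-1-M\gamma^*+\Lambda_0=a_0+2W-2M\gamma^*-3.$$

Equation (5) is equivalent to $\beta_0=\tau(v_0+1)$. In particular,

$$\tau(v_0)>\beta_0-2.\tag{7}$$

An LP solution in this subtree that fills the capacity has value

$$E+C+Wx_{\mathsf A}-(G-1)x_{\mathsf F}+\varrho,\tag{8}$$

where $\varrho\in[0,R]$ is its surplus from ballast and bit items.

Call a node *dead* if it has a critical item and its LP value is at most $E+C+W+R-G/4$. By (3), this number is at most $\beta_0-2$. By (7), every leaf below a dead node has inherited bound at most $\tau(v_0)$.

*The remaining leaves.* At an overflow node, the anchor is critical and $Wx_{\mathsf A}=W-G/2-\omega(S)$. Such a node is dead by (8). By Lemma 4(b), it suffices to consider a complete node, with set $S$.

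The capacity left there is $G/2-\omega(S)$, so $\mathsf Z$ is critical. At the down child, $\mathsf F$ is critical with $x_{\mathsf F}\ge1/3$. That child is dead by (8).

At the up child, the capacity is exceeded by $1+\omega(S)$, and the free ballast items become critical one after another. If one of them is fixed to 0, capacity $G-1-\omega(S)$ remains. Then $\mathsf F$ is critical with $x_{\mathsf F}\ge1/3$, and the node is again dead.

On the one remaining path, all free ballast is fixed to 1. The anchor then becomes critical, with $Wx_{\mathsf A}=W-1-\omega(S)$. Its up child is infeasible. At its down child, $\mathsf F$ fits because $W\ge2G$, and no other item is free. This child is a leaf $\ell$. With $\varrho=r(S)+(m-|S|)(m+1)\Lambda$, we obtain

$$a(\ell)=E+mG+G/2+\omega(S)+\varrho+2=a_0+(\omega(S)-M\gamma^*)+(\varrho-\Lambda_0),$$

$$\beta(\ell)=E+C+W-1-\omega(S)+\varrho=\beta_0-(\omega(S)-M\gamma^*)+(\varrho-\Lambda_0).$$

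*Their values and bounds.* We have $|\omega(S)-M\gamma(S)|\le R$, $|\varrho-\Lambda_0|\le R$ and $a_0-v_0=\theta+1\le2^N$.

If $\gamma(S)<\gamma^*$, then $a(\ell)\le a_0-M+2R<v_0$.

If $\gamma(S)>\gamma^*$, then $\beta(\ell)\le\beta_0-M+2R<\tau(v_0)$.

If $\gamma(S)=\gamma^*$, then $S$ is valid, and (4) with $\kappa=-\varepsilon/2$ gives

$$a(\ell)=a_0+\pi(S)-\Omega y(S),\qquad\beta(\ell)=\beta_0+(1+\varepsilon)\pi(S)-\Omega y(S).$$

When $y(S)\ge1$, we get $a(\ell)<a_0-3\cdot2^N<v_0$. When $S$ is good, we get

$$\beta(\ell)=\tau(v_0+1+\pi(S))=\tau(a(\ell)-\theta).$$

The uniqueness and the order of these leaves follow from Lemma 4(c). ■

**Proof of Proposition 2.** We first show that *a feasible solution without $\mathsf F$ whose unused capacity $\sigma$ is at most $7R$ has the form $S\cup\{\mathsf Z\}$ with $S$ valid.*

Let the solution contain the bit items $S$ and $e$ ballast items. If it omits $\mathsf Z$, then $\sigma$ is congruent to $G/2-\omega(S)$ modulo $G$, which (3) rules out. So it contains $\mathsf Z$, and

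$$\sigma=G(m-e-|S|)+M(\gamma^*-\gamma(S))+\big(M/2-4\pi(S)\big).$$

By (3), the first term must vanish. The last term lies in $(4R,5R]$ and $M=10R$, so the second term vanishes too. Hence $S$ is valid and $e=0$.

*Values.* For valid $S$, the set $S\cup\{\mathsf Z\}$ is feasible, with $\sigma=M/2-4\pi(S)$. By (4), its value is $a_0+\pi(S)-\Omega y(S)$. A solution containing $\mathsf F$ has value at most $d+R-G/2$. A solution with $\sigma>7R$ has value below $d-6R\le a_0-R$. Thus every solution that is not good has value at most $a_0-2^{N+1}$.

*The tree.* We claim that every leaf lies below a node at which $\mathsf F$ is critical. Overflow nodes are infeasible, since there is no anchor. At a complete node, the capacity left is $G/2-\omega(S)$. This differs from $w_{\mathsf Z}$, since $4\pi(S)\not\equiv M/2\pmod M$. If it exceeds $w_{\mathsf Z}$, then $\mathsf Z$ fits and $\mathsf F$ is critical.

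Otherwise $\mathsf Z$ is critical. Fixing it to 0 makes $\mathsf F$ critical. Fixing it to 1 gives an excess in $(0,G)$, and the free ballast items become critical in turn. Fixing one of them to 0 makes $\mathsf F$ critical, and fixing all of them to 1 gives an infeasible node. This proves the claim.

At the complete node of a good set $S$, the filler is critical and the up child is infeasible. The down child is the leaf $\ell_S$.

*Bounds.* Suppose that $\mathsf F$ is critical at a node. Let $\mathbf x$ be the integral part of its LP solution, with unused capacity $\sigma$. The LP value is $c(\mathbf y)^\top\mathbf x+\sigma/2\le d+R-\sigma/2$.

If $\sigma>7R$, this is below $d-M/4=a_0+M/4-\Lambda_0$. Otherwise $\mathbf x$ is $S\cup\{\mathsf Z\}$ with $S$ valid. The node is then the complete node of $S$, and its LP value is

$$a_0+M/4-\pi(S)-\Omega y(S).$$

This gives the formula for $\beta(\ell_S)$. It also shows that all other leaves have inherited bound at most $a_0+M/4-2^N$. The statements on the best-bound order follow, and Lemma 4(c) gives the depth-first order. ■

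**Proof of Theorem 2.** Take $X_u$, $\theta$ and $p^*$ from Lemma 3. Extend the circuit by an output that tests whether $p=p^*$. Let $\mathsf{Yes}$ and $\mathsf{No}$ be the bit items for the values 1 and 0 of this output.

In case (i), use the instance of Section 4.3 and scan its leaves as in Lemma 1. By Lemma 5, the first leaf has value $v_0$, and it is accepted. By Proposition 1, only the leaves $\ell_S$ can be accepted afterwards. Since $\tau$ is strictly increasing, $\ell_S$ is accepted exactly when

$$a_0+\pi(S)>v+\theta.\tag{9}$$

The first of these leaves has $\pi(S)=0$. It is accepted because $a_0=v_0+\theta+1$.

In case (ii), use the instance of Section 4.4. By scaling the profits, we may assume that $\delta=\theta$. By Proposition 2, we have $v\le a_0-2^{N+1}$ when the first good leaf is scanned. This leaf has value $a_0$ and is accepted. Afterwards only good leaves can be accepted, and the test is again (9).

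In both cases the good leaves appear in increasing order of $\pi$. So the values $\pi(S)$ of the accepted ones form the $\theta$-chain of $X_u$. The theorem follows from Lemma 3 with $K=a_0+p^*-1$, scaled along with the profits where necessary. All numbers have polynomial length and are computable in polynomial time. ■

**Proof of Proposition 3.** Use the instance of Section 4.4 as in the preceding proof. Under the cutoff rule, a valid bound discards only solutions that would be rejected. A solution submitted a second time is always rejected. It therefore suffices to check that, when no nodes are discarded, the good solutions are first submitted in increasing order of $\pi$.

(a) A node with a free bit item is balanced or unbalanced. After the greedy completion passes the ballast, capacity $G/2-\omega(S)<G$ remains, so no free bit item is packed. Hence a node can yield a good solution $S\cup\{\mathsf Z\}$ only if it already fixes all of $S$ to 1. Its fixings agree with that solution, so it is an ancestor of $\ell_S$. It is an ancestor of no other good leaf, since all valid sets have the same size. The order is therefore unchanged.

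(b) Take $b=0$. Good solutions contain no ballast. By Lemma 4(a), the first item on which two of them differ is $(i,0)$, where $i$ is their first differing digit. The solution with the smaller $\pi$ contains this item, so it comes first. ■

**Proof of Theorem 1.** A node is specified by its path from the root. For a given $\mathbf y$, we can recognize nodes and leaves, compute $a$ and $\beta$, and compare two nodes under $\prec$ in polynomial time. By Lemma 2, only decisions $\mathbf y$ of polynomial length need to be considered.

*Cases (i) and (ii).* The scan of Lemma 1 runs in polynomial space, since the next leaf can be found by enumerating all paths. Enumerating $\mathbf y$ as well shows membership in PSPACE. For hardness, apply Theorem 2 to a closed formula and take $f=c(\mathbf y)^\top\mathbf x$. The answer is yes exactly when the formula is false, and PSPACE is closed under complement.

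*Membership in $\Sigma_2^p$ for the stopping rule.* Let $v_\nu$ be the largest value of a leaf preceding $\nu$, or $-\infty$ if there is none. Until it halts, the algorithm behaves as it does with zero tolerance. Its incumbent value at the turn of $\nu$ is therefore $v_\nu$, and it accepts the *records*, that is, the leaves with $a(\ell)>v_\ell$.

When $\nu$ is the first open node, the halting test is equivalent to

$$H(\nu):\qquad\beta(\nu')\le\tau(v_\nu)\quad\text{for all }\nu'\succeq\nu.$$

Indeed, each such $\nu'$ lies in the subtree of an open node or of a discarded node. In the latter case, $\beta(\nu')\le v_\nu\le\tau(v_\nu)$.

Once $H$ holds, it holds at all later nodes. So the output is the last record at which $H$ fails. Equivalently, a leaf $\ell$ is the output if and only if:

1. every leaf $\ell'\prec\ell$ has $a(\ell')<a(\ell)$;
2. some node $\nu'\succeq\ell$ has $\beta(\nu')>\tau(a(\ell'))$ for all leaves $\ell'\prec\ell$;
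3. for every leaf $\ell'$ with $a(\ell')>a(\ell)$ and every node $\nu''\succeq\ell'$, we have $\beta(\nu'')\le\tau(a(\ell))$.

We guess $\mathbf y$, $\ell$ and $\nu'$, check the leader's objective, and verify the remaining universal conditions. This places the problem in $\Sigma_2^p$.

This argument covers two more cases. With zero tolerance, the three rules have the same output. With the best-bound order, the pruning and stopping rules have the same output, because the first open node has the largest inherited bound.

*Membership in $\Sigma_2^p$ for the cutoff rule with $\varepsilon>0$.* From the second acceptance on, the incumbent value lies between the smallest positive profit and the sum of the positive profits. Each further acceptance multiplies it by more than $1+\varepsilon$. So only polynomially many leaves are accepted.

We guess $\mathbf y$ and these leaves $\ell_1\prec\dots\prec\ell_r$. We verify that $\ell_1$ is the first leaf, that each $\ell_{i+1}$ is the first leaf after $\ell_i$ of value above $\tau(a(\ell_i))$, and that $\ell_r$ has no such successor. These are universal conditions, as required.

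*$\Sigma_2^p$-hardness.* Given $\varphi(u,p)$, let $X_u=\{p:\varphi(u,p)\text{ is true}\}$ and build the instance of Section 4.4. Let $c_0$ now denote its total profit. The leader chooses $\mathbf y=(u,\mathbf 1-u)$ and minimizes the follower's profit. By Proposition 2, the optimal value of (1) is at least $a_0$ if $X_u\ne\emptyset$, and at most $a_0-1$ otherwise. We arrange that the follower's profit is at most $K$ exactly when $X_u=\emptyset$.

*Best-bound order.* If $X_u\neq\emptyset$, the first leaf is good by Proposition 2, and every rule accepts it. Take $K=a_0-1$. The same choice works for every follower with zero tolerance.

*Depth-first order, cutoff rule.* Add an item of weight 1 and profit $q$. It fits alongside every good solution. Put

$$v_0=c_0+q,\qquad E=\tau(v_0)-(q+a_0-1)>0.$$

Since $\varepsilon<1$, a sufficiently large $q$ of polynomial length gives $E\le v_0-1$. Apply Lemma 5.

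The first incumbent has value $v_0$. It is replaced if and only if some leaf has value above $\tau(v_0)=E+q+a_0-1$. The optimal value is attained at a leaf, so this happens exactly when $X_u\ne\emptyset$. Take $K=v_0$.

*Depth-first order, stopping rule.* Add an item $\mathsf O$ of weight $2d/(1+\varepsilon)>d$ and profit $q$. Add an item $\mathsf I$ of weight $D-d$ and profit $c_0+q$, and change the capacity to $D$. Choose $q$ so large that $\mathsf O$ precedes all original items and

$$\tau(q+2c_0)<q(3+\varepsilon)/2.$$

This is possible because $\varepsilon<1$. Then choose $D$ so large that $\mathsf I$ is last in the ratio order and all other items together weigh less than $D$. Both numbers can have polynomial length.

The root branches on $\mathsf I$, and its down child is a leaf of value $c_0+q$. The up child branches on $\mathsf O$ and has LP value at least $q(3+\varepsilon)/2$. No feasible solution contains both new items, so $v\le q+2c_0$ throughout. Hence the algorithm cannot halt while any of the four children of these two branchings is open.

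In either depth-first order, one of these children is open until the subtree with $\mathsf I=1$ and $\mathsf O=0$ is exhausted. That subtree is the original problem, which is therefore solved exactly. The follower's profit is $c_0+q$ plus the original optimal value. Take $K=c_0+q+a_0-1$.

These constructions cover all followers outside (i) and (ii). ■

**Proof of Corollary 1.** (a) For a fixed number of levels, the optimality conditions of the players are expressed by a fixed number of quantifier alternations over binary vectors. So these programs lie in the polynomial hierarchy (see Jeroslow 1985). The hierarchy is closed under polynomial-time oracle reductions, and the claim follows from Theorem 1.

(b) Suppose that the descriptions exist. For a PSPACE language and an input length $k$, apply Theorem 2 to $\Phi_k(u)$, and use a description of the resulting instance as advice. The word $u$ is in the language exactly when this system is feasible with $\mathbf y=(u,\mathbf 1-u)$ and $x_{\mathsf{Yes}}=1$. Mixed integer linear feasibility is in NP, so the language is in NP/poly.

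Conversely, the triples consisting of an instance, a binary $\mathbf y\in\mathcal Y$ and the response $\mathbf x^h(\mathbf y)$ form a language in PSPACE. If $\mathrm{PSPACE}\subseteq\mathrm{NP/poly}$, this language has nondeterministic circuits of polynomial size. Fix the instance in such a circuit, describe its gates by equations as in (2), and require the output to be 1. The result is a single-level description of polynomial length. ■

**Proof of Corollary 2.** Apply Theorem 2 to a closed formula, so that the attacker's profits are constants. Give the defender budget 1 and unit allocation costs. Set $g_{j0}=g_j=1$ for $j\in\{\mathsf{Yes},\mathsf{No}\}$, and $g_{j0}=g_j=0$ for all other facilities.

Exactly one of the two facilities is attacked, say $j$. Then $f(\mathbf y,\mathbf x^h(\mathbf y))=1-y_j$ and $f_h^*=0$, so the even split has loss $1/2$. Any decision with a smaller loss has $y_j>1/2$. It therefore identifies $j$, and with it the truth value of the formula. ■
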